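# Dynamic versus Real-Time Market Mechanisms for Correlated Wind Energy

Claude

*Autonomous unpublished manuscript*

***Abstract—*** We study how much a market designer gains by contracting with wind producers before the wind is known. We use the two-step model of Tavafoghi and Teneketzis with $N\ge2$ sellers, each of whom independently draws one of $M$ ordered technologies. The wind speeds satisfy a spanning condition, which covers common wind and truncated Gaussian winds with arbitrarily weak correlation. Mechanisms may use lotteries and side bets. We show that the dynamic mechanism then beats the real-time mechanism by a factor of at most $\rho_M$, the value of an explicit game on directed cuts. When the designer maximizes the buyer's utility, this factor is the exact worst case for every $M$, every $N$ and every such wind distribution. We prove that $\rho_2=1$, $\rho_3=3/2$ and $\rho_M=M/4+\Theta(M^{1/3})$. In particular, with two technologies the dynamic mechanism has no advantage, contrary to the many-seller extension sketched in the original paper.

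## I. Introduction

A wind producer knows his equipment long before he knows the wind. A market can therefore question him once, at delivery time, or twice, as his information arrives. Tavafoghi and Teneketzis [1] call these designs the *real-time mechanism* and the *dynamic mechanism*. Their main result is that the dynamic mechanism is strictly better when there is one seller. In their Section VIII they sketch the same conclusion for many sellers whose wind speeds may be correlated. They do not bound the size of the advantage.

Correlation changes the comparison. A seller's report about his wind can be checked against his neighbors' reports, and this check is available in real time too. The dynamic mechanism keeps one advantage. A seller who wants to imitate a worse technology must choose it before he sees the wind, whereas in real time he can imitate a different technology at each wind speed.

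In this paper, we determine the most that this advantage can be worth.

**Related work:** The model of [1] is a sequential screening problem [2], [3]. The work in [4] studies the rents caused by second-period information when first-period types are discrete, and [8] shows that non-local incentive constraints often bind. The authors of [5], [6] give conditions under which a static contract is optimal for one agent with ex-post participation constraints. In that setting, [7] bounds the loss by a factor of two when profit functions are concave. Here there are many agents, and the dynamic mechanism keeps its weaker first-period participation constraint.

The use of side bets to elicit correlated information is due to Crémer and McLean [9] and McAfee and Reny [10]; see [11] for a dynamic version. Our Theorem 1 adapts their idea. Full surplus extraction generally fails here because the technologies are independent.

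Once the wind is verifiable, wind states behave like separate goods. Carroll [12] observes that separate selling is optimal for comonotonic values under regularity. The works of [13], [14] show that it can lose an unbounded factor for general correlated values. Our lower bound borrows their device of placing types on widely separated scales, and our upper bound starts from the flow duality of [15]. We are not aware of an earlier exact ratio in terms of the number of ordered types.

The constant $\rho_M$ is related to directed cuts in acyclic digraphs [16] and to codes for the Z-channel [17]. We take the lower estimate of its second-order term from [16].

**Contribution:** We assume independent technologies and the spanning condition on the winds, and we allow lotteries and side bets. Let $\alpha\in[0,1]$ be the designer's weight on the sellers' revenue.

- We prove that the dynamic mechanism gains a factor of at most $1+(1-\alpha)(\rho_M-1)$, even if it also monitors the wind. The bound allows nonlinear costs and needs no regularity condition.
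- We construct environments showing that the bound is exact for $\alpha=0$ and every $M$, and for $M\le3$ and every $\alpha$.
- We prove that $\rho_M=M/4+\Theta(M^{1/3})$. The upper estimate also closes a gap between two exponents left open in [16].

**Organization:** Sections II–IV give the model and the mechanisms, and Section V states the results. Section VI contains additional remarks, Section VII gives an example, and Section VIII concludes. The proofs are in Appendices A–C.

## II. Model

There is one buyer and there are $N\ge2$ sellers. Seller $n$ produces $q^n\in[0,\bar q]$. The buyer's utility is $\mathcal V(\sum_n q^n)$, where $\mathcal V$ is continuous and concave with $\mathcal V(0)=0$.

At $T=1$, seller $n$ privately knows his technology $\tau^n\in[M]:=\{1,\dots,M\}$, which equals $i$ with probability $p_i^n>0$. Write $P_i^n:=\sum_{k\ge i}p_k^n$. The technologies are independent of each other and of the wind.

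At $T=2$, seller $n$ privately learns his wind speed $\omega^n$, which lies in a compact interval $\Omega$. With technology $i$, his cost is a continuous function $C_i^n(q,\omega^n)$ with $C_i^n(0,\cdot)=0$. In [1], this cost has the form $C(q;\Theta(\tau_i,\omega^n))$.

**Assumption 1.** For $j<i$, the difference $C_j^n(q,w)-C_i^n(q,w)$ is nondecreasing in $q$ for every $w$, and strictly increasing in $q$ for almost every $w$.

**Assumption 2 (spanning).** Each $\omega^n$ has a continuous positive density on $\Omega$. For every $n$, every continuous $\phi:\Omega\to\mathbb R$ and every $\eta>0$, there is a bounded measurable $b$ such that
$$\big|\mathbb E[b(\omega^{-n})\mid\omega^n=w]-\phi(w)\big|\le\eta\qquad\text{for all }w\in\Omega .$$

Assumption 1 says that better technologies have lower marginal costs. Assumption 2 is a condition of the kind used in [10]. Its spanning requirement holds if each seller has a neighbor with the same wind speed: apply $\phi$ to that neighbor's wind.

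Assumption 2 also holds for a nondegenerate Gaussian vector truncated to $\Omega^N$, provided that no coordinate is independent of all the others. Indeed, the conditional density of $\omega^{-n}=y$ has the form $a(y)e^{w\langle c,y\rangle}/Z(w)$ with $c\ne0$. Concentrating $b$ near an interior point $y_0$ approximates $e^{w\langle c,y_0\rangle}/Z(w)$ uniformly. Differentiating in $y_0$ shows that every polynomial multiple of this function can be approximated. The Weierstrass theorem then gives all continuous functions.

## III. Mechanism Design and Strategic Behavior

A direct mechanism maps the sellers' reports and an independent random seed to quantities $q^n$ and payments $t^n$. These maps are bounded and measurable. As in [1], no seller sees another seller's reports.

Suppose that seller $n$ has type $(i,w)$ and reports $(j,\hat w)$, while the others are truthful. His expected revenue is
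$$u^n(i,w;j,\hat w):=\mathbb E\big[t^n(j,\hat w,\tau^{-n},\omega^{-n})-C_i^n\big(q^n(j,\hat w,\tau^{-n},\omega^{-n}),w\big)\,\big|\,\omega^n=w\big].$$
Let $\mathcal R^n_{i,w}:=u^n(i,w;i,w)$ and $\mathcal R^n_i:=\mathbb E\,\mathcal R^n_{i,\omega^n}$.

The designer maximizes the buyer's net utility plus $\alpha$ times the sellers' revenue. With $\beta:=1-\alpha$, her objective is
$$\mathcal W=\mathbb E\Big[\mathcal V\Big(\sum_nq^n\Big)-\sum_nC^n_{\tau^n}(q^n,\omega^n)\Big]-\beta\sum_{n,i}p_i^n\mathcal R_i^n.\tag{1}$$

## IV. Market Mechanisms

### i. Real-Time Mechanism

Each seller reports his technology and his wind at $T=2$. The value $\mathcal W^{\text{real-time}}$ is the supremum of (1) subject to
$$\mathcal R^n_{i,w}\ge u^n(i,w;j,\hat w),\qquad \mathcal R^n_{i,w}\ge0\qquad\forall n,i,j,w,\hat w.$$

### ii. Dynamic Mechanism

Each seller reports his technology at $T=1$ and his wind at $T=2$. The value $\mathcal W^{\text{dynamic}}$ is the supremum of (1) subject to
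$$\mathcal R^n_i\ge\mathbb E\,u^n(i,\omega^n;j,\sigma(\omega^n)),\qquad \mathcal R^n_{i,w}\ge u^n(i,w;i,\hat w),\qquad\mathcal R^n_i\ge0,$$
for all $n,i,j,w,\hat w$ and all measurable $\sigma:\Omega\to\Omega$.

### iii. Dynamic Mechanism with Wind Monitoring

The designer observes the wind. The value $\mathcal W^{\text{monitoring}}$ is the supremum of (1) subject to the first-period constraints with $\sigma$ equal to the identity. By independence, these are
$$\mathcal R^n_i\ge\mathcal R^n_j+\mathbb E\big[(C^n_j-C^n_i)(q^n,\omega^n)\mid\tau^n=j\big],\qquad\mathcal R^n_i\ge0\qquad\forall n,i,j.\tag{2}$$

### iv. Static Benchmark

Suppose that the wind profile $\omega$ is fixed and commonly known. We denote by $J(\omega)$ the supremum of (1) subject to (2) in this static problem. Any allocation rule and any numbers $\mathcal R_j^n$ that satisfy (2) can be implemented: pay a seller who reports $j$ his reported cost plus $\mathcal R^n_j$.

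## V. Comparison of Market Mechanisms

We first show that the real-time mechanism can learn the wind at no cost.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal W^{\text{real-time}}\ge\mathbb E\,J(\omega)$.*

Next we define the constant that governs the comparison. A *selector* $\mu$ assigns to each $i\in[M]$ a probability vector $(\mu_{ij})_{0\le j<i}$. The index $0$ stands for not participating. For $S\subseteq[M]$, let
$$\operatorname{cut}_\mu(S):=\sum_{i\in S}\ \sum_{0\le j<i,\ j\notin S}\mu_{ij},\qquad\qquad\rho_M:=\min_\mu\max_{S}\operatorname{cut}_\mu(S).$$
By the minimax theorem,
$$\rho_M=\max_{\mathbf S}\ \sum_{i=1}^M\ \min_{0\le j<i}\Pr(i\in\mathbf S,\ j\notin\mathbf S),\tag{3}$$
where $\mathbf S$ ranges over random subsets of $[M]$.

One can read $\mathbf S$ as the set of technologies dispatched at the realized wind speed. The $i$-th term of (3) is then the least amount of business that technology $i$ gives up by committing to a single downward lie.

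**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For every $\alpha\in[0,1]$,*
$$\mathcal W^{\text{real-time}}\le\mathcal W^{\text{dynamic}}\le\mathcal W^{\text{monitoring}}\le\big[1+(1-\alpha)(\rho_M-1)\big]\,\mathcal W^{\text{real-time}}.$$

*(ii) The three values are equal if $M\le2$. They are also equal for any $M$ if the virtual costs $\tilde C^n_j=C^n_j+\beta\frac{P^n_{j+1}}{p^n_j}(C^n_j-C^n_{j+1})$, with $\tilde C_M^n=C_M^n$, have $\tilde C^n_j-\tilde C^n_{j+1}$ nondecreasing in $q$ for all $n$, all $j<M$ and all wind speeds.*

The next result shows that the factor in part (i) cannot be lowered, even under the additional assumptions of [1].

Call an environment *standard* if the following hold:

- $\mathcal V$ is increasing and strictly concave, and Assumption 1 is satisfied.
- $C^n_i(q,w)=\Theta^n(i,w)\,q+h(q)$, with $h$ smooth, increasing and convex.
- Each $\Theta^n(i,\cdot)$ has a continuous negative derivative and range $[0,1]$.

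Standard environments satisfy Assumptions 1 and 2 of [1], including non-shifting support.

**Theorem 3.** *Suppose that $\alpha=0$, or that $M=3$ and $\alpha<1$. For every $N\ge2$, every wind distribution satisfying Assumption 2 and every $\varepsilon\in(0,1)$, there is a standard environment in which*
$$\mathcal W^{\text{dynamic}}\ge\big[1+(1-\alpha)(\rho_M-1)-\varepsilon\big]\,\mathcal W^{\text{real-time}}>0 .$$

Thus the worst-case ratio over all objectives of the form (1) is exactly $\rho_M$. It is the same for two sellers as for many, and the same for weak Gaussian correlation as for common wind. For $0<\alpha<1$ and $M\ge4$, we do not determine the exact ratio.

**Theorem 4.** *We have $\rho_1=\rho_2=1$, $\rho_3=\frac32$, $\rho_4=\frac74$ and $\rho_5=2$. For every $M$,*
$$\frac{M+1}4\le\rho_M\le\frac M4+M^{1/3}+1 .$$
*Moreover, $\rho_M=M/4+\Theta(M^{1/3})$.*

## VI. Additional Remarks

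### i. Side Bets and Lotteries

The participation constraint in Section IV.i is the many-seller constraint of [1]. It holds in expectation over the other sellers' types. Under weak correlation, the bets behind Theorem 1 can be large, so realized revenue can be negative.

Theorems 1 and 2 allow lotteries, while [1] writes deterministic mechanisms. The dynamic mechanisms constructed for Theorem 3 are deterministic. The two-technology example in Section VII uses neither bets nor lotteries.

### ii. Selling Goods Separately

The proofs also give a result on multi-good pricing.

**Corollary 1.** *Consider one additive buyer of finitely many goods, whose valuation vector takes $M$ nonnegative values that are ordered coordinatewise. The optimal revenue is at most $\rho_M$ times the revenue from selling the goods separately. No smaller factor holds for all numbers of goods.*

### iii. Directed Cuts

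Let $c_\nu$ be the largest constant with the following property. Every acyclic digraph with nonnegative arc weights, whose longest path has $\nu$ vertices, has a directed cut carrying at least a fraction $c_\nu$ of the total weight.

Ai, Gerke, Gutin, Yeo and Zhou [16, Section 4] prove that $c_\nu=\frac14+\Omega(\nu^{-2/3})$ and $c_\nu=\frac14+O(\nu^{-1/2})$, and leave the asymptotics open. A selector is an acyclic digraph on $M+1$ vertices with total weight $M$. Hence
$$c_{M+1}\le\rho_M/M.\tag{4}$$
Theorem 4 therefore gives $c_\nu=\frac14+\Theta(\nu^{-2/3})$.

## VII. Example

We take the example of [1] and place two sellers at the same site. Thus $\mathcal V(q)=q-q^2/2$, $\bar q=1$, $\alpha=\frac12$, and the common wind $\omega$ is uniform on $[0,1]$. The two technologies are equally likely and have constant marginal costs $1-\omega$ and $(1-\omega)^2$. Define
$$d:=\omega(1-\omega),\qquad a:=\tfrac12\omega(1+\omega),\qquad b:=\omega(2-\omega).$$
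Here $d$ is the difference in marginal costs, and $a\le b$.

The virtual marginal costs are $1-a$ and $1-b$. Lemma 2 in Appendix A gives
$$\mathcal W^{\text{monitoring}}\le\int_0^1\Big(\frac14\cdot\frac{a^2}2+\frac34\cdot\frac{b^2}2\Big)d\omega=\frac{223}{960}.$$

Now consider the following real-time mechanism. If the wind reports differ, there is no trade and no payment. Otherwise each seller receives his reported cost plus a bonus, as follows.

| Own report | Rival's report | Quantity | Bonus |
|---|---|---|---|
| 1 | 1 | $a/2$ | $0$ |
| 2 | 1 | $b$ | $da/2$ |
| 1 | 2 | $0$ | $0$ |
| 2 | 2 | $b/2$ | $0$ |

Truthful revenue is never negative, and a false wind report earns zero. Technology 2 is indifferent to reporting 1. Technology 1 earns $d(a/2-b)\le0$ or $-db/2\le0$ by reporting 2.

The allocation maximizes virtual surplus, and the constraints used in Lemma 2 bind. Therefore
$$\mathcal W^{\text{real-time}}=\mathcal W^{\text{dynamic}}=\mathcal W^{\text{monitoring}}=\tfrac{223}{960}.$$

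This shows where the sketch in [1, Section VIII] fails. It asserts that a real-time allocation can depend on $(\tau^n,\omega^n)$ only through the cost parameter $\Theta$. With correlated wind, two types with the same cost hold different beliefs about their neighbors, and the designer can separate them.

With three technologies, the equality can fail. In the environment built for Theorem 3, technology 1 delivers at low wind, technology 2 at high wind, and technology 3 at both. In real time, technology 3 could collect the rent from imitating 1 at low wind and the rent from imitating 2 at high wind. At $T=1$ he must choose one of the two. For $\alpha=\frac12$, this is worth a factor arbitrarily close to $5/4$.

## VIII. Conclusion

We compared dynamic and real-time mechanisms for sellers with independent technologies and winds that satisfy a spanning condition, allowing lotteries and side bets. Contracting early has no value with two technologies or with ordered virtual costs. In general its value is a factor of at most $\rho_M=M/4+\Theta(M^{1/3})$, and this factor is exact for a designer who maximizes the buyer's utility.

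## References

[1] H. Tavafoghi and D. Teneketzis. Dynamic market mechanisms for wind energy. arXiv:1608.04143, 2016.

[2] P. Courty and H. Li. Sequential screening. *Review of Economic Studies*, 2000.

[3] P. Eső and B. Szentes. Optimal information disclosure in auctions and the handicap auction. *Review of Economic Studies*, 2007.

[4] D. Krähmer and R. Strausz. Ex post information rents in sequential screening. *Games and Economic Behavior*, 2015.

[5] D. Krähmer and R. Strausz. Optimal sales contracts with withdrawal rights. *Review of Economic Studies*, 2015.

[6] D. Bergemann, F. Castro, and G. Weintraub. The scope of sequential screening with ex post participation constraints. *Journal of Economic Theory*, 2020.

[7] D. Bergemann, F. Castro, and G. Weintraub. Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior*, 2022.

[8] M. Battaglini and R. Lamba. Optimal dynamic contracting: The first-order approach and beyond. *Theoretical Economics*, 2019.

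[9] J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.

[10] R. P. McAfee and P. Reny. Correlated information and mechanism design. *Econometrica*, 1992.

[11] S. Noda. Full surplus extraction and within-period ex post implementation in dynamic environments. *Theoretical Economics*, 2019.

[12] G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 2017.

[13] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing lotteries. *Journal of Economic Theory*, 2015.

[14] S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory*, 2019.

[15] Y. Cai, N. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.

[16] J. Ai, S. Gerke, G. Gutin, A. Yeo, and Y. Zhou. Bounds on maximum weight directed cut. arXiv:2304.10202.

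[17] N. Polyanskii and Y. Zhang. Codes for the Z-channel. arXiv:2105.01427.

## Appendix A – Proofs of the Main Results

We use six lemmas, which are proved in Appendix B. Let $K$ bound $|\mathcal V|$ and every $|C_i^n|$. We omit the index $n$ and the wind speed when they are fixed.

**Lemma 1.** *There are a constant $c$ and continuous functions $\gamma^n\ge0$ on $\Omega$, positive almost everywhere, with the following property. For every $\omega$ and $\delta\in(0,1)$, there is a static mechanism $m_\delta(\omega)$ with payments bounded by $c$ and value at least $J(\omega)-c\delta$, in which every incentive constraint ($j\neq i$) and participation constraint of seller $n$ has slack at least $\delta\gamma^n(\omega^n)$.*

**Proof of Theorem 1.** If all $\gamma^n(\omega^n)$ are positive, then $m_\delta(\omega)$ remains feasible at nearby wind profiles, and its value varies continuously. Hence $J$ is lower semicontinuous on an open set of full measure. Also $0\le J\le(N+1)K$, so $\mathbb EJ(\omega)$ is well defined.

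*The bets.* Partition $\Omega$ into intervals $I_k$ of length $\eta$. Let $k(w)$ be the index of the interval containing $w$, and let $[w]$ be its midpoint. Let $e(\eta)$ be the largest change in any cost when the wind moves by at most $\eta$. Then $e(\eta)\to0$ as $\eta\to0$. For $B>0$, Assumption 2 provides bounded functions $b^n_k$ with
$$\big|\mathbb E[b^n_k(\omega^{-n})\mid\omega^n=w]+B\operatorname{dist}(w,I_k)\big|\le\eta\qquad\forall w.\tag{5}$$

*The mechanism.* Seller $n$ has a finite menu. One option is to exit, with zero quantity and payment. Option $(j,k)$ gives him his quantity and payment under $m_\delta$ at the technology profile $(j,\tau^{-n})$, plus the bet $b^n_k(\omega^{-n})$. Here $m_\delta$ is taken at the wind profile formed by the midpoint of $I_k$ and $[\omega^{-n}]$. All sellers share one random seed.

On the report $(i,w)$, the designer selects the option that is best for type $(i,w)$, breaking ties in a fixed order. A seller's outcome depends on the others' reports, but not on the options selected for them. The definition is therefore not circular, and the real-time constraints hold exactly.

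*The selected options.* Call $w$ *good* for seller $n$ if
$$\delta\gamma^n([w])>2e(\eta)+2\eta\quad\text{and}\quad B\operatorname{dist}(w,I_k)>c+K+\eta\ \text{ for all }k\ne k(w).$$
At a good $w$, every option with $k\ne k(w)$ has negative expected revenue. The revenue from $(j,k(w))$ is within $e(\eta)+\eta$ of an average, over $[\omega^{-n}]$, of the static revenues from reporting $j$. By the slack in Lemma 1, the option selected for $(i,w)$ is $(i,k(w))$.

*The value.* The objective is the expectation of $\mathcal V-\sum_n(\alpha C^n+\beta t^n)$. By (5), each seller's bet has expectation at most $\eta$, whichever options are selected. Without the bets, the integrand is uniformly bounded. When all wind speeds are good, it is within $Ne(\eta)$ of the integrand of $m_\delta([\omega])$. Thus
$$\mathcal W^{\text{real-time}}\ge\mathbb EJ([\omega])-c\delta-Ne(\eta)-N\eta-c'\Pr(\text{some }\omega^n\text{ is not good}),$$
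where $c'$ does not depend on $\delta$, $\eta$ or $B$.

Let $B\to\infty$ and then $\eta\to0$. The probability tends to zero. Fatou's lemma and lower semicontinuity give $\liminf\mathbb EJ([\omega])\ge\mathbb EJ(\omega)$. Finally, let $\delta\to0$. ∎

For Theorem 2, fix a selector $\mu$. For each seller, define $f_i$ downward from $i=M$ by
$$f_i=p_i+\sum_{k>i}f_k\mu_{ki}.\tag{6}$$
This is the probability that a walk which starts from $p$ and moves according to $\mu$ visits $i$. Hence $f_i\le P_i$. Define the virtual costs and the virtual surplus by
$$\tilde C_j:=C_j+\frac\beta{p_j}\sum_{i>j}f_i\mu_{ij}(C_j-C_i),\qquad L(\omega):=\mathbb E_\tau\max_q\Big[\mathcal V\Big(\sum_nq^n\Big)-\sum_n\tilde C^n_{\tau^n}(q^n,\omega^n)\Big].$$

**Lemma 2.** *For every selector, $\mathcal W^{\text{monitoring}}\le\mathbb EL(\omega)$.*

Next, fix one seller and his wind speed. Let $Q\subset[0,\bar q]$ be finite with $0\in Q$, and let $G:Q\to\mathbb R$ be any function with $G(0)=0$. Put $s_i:=G-C_i$. For a sequence $0=x_0\le x_1\le\dots\le x_M$ in $Q$, define
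$$\Pi(x):=\sum_iP_i\big(s_i(x_i)-s_i(x_{i-1})\big),\qquad W(x):=\alpha\sum_ip_is_i(x_i)+\beta\,\Pi(x).$$

Give the seller the rents $\mathcal R_1=0$ and $\mathcal R_i=\mathcal R_{i-1}+(C_{i-1}-C_i)(x_{i-1})$. For $j<i$, Assumption 1 places $\mathcal R_i-\mathcal R_j$ between $(C_j-C_i)(x_j)\ge0$ and $(C_j-C_i)(x_i)$. So (2) holds. A buyer with utility $G$ obtains $\Pi(x)$ from this mechanism, and the designer obtains $W(x)\ge\Pi(x)$. Let
$$J_1(G):=\max_xW(x),\qquad L_1(G):=\sum_jp_j\max_{q\in Q}\,(G-\tilde C_j)(q).$$

**Lemma 3.** *If $\mu$ attains $\rho_M$, then $L_1(G)\le[1+\beta(\rho_M-1)]\,J_1(G)$ for all $Q$ and $G$.*

**Lemma 4.** *Fix $\omega$, $\mu$ and $r\ge1$. If $L_1(G)\le rJ_1(G)$ for every seller and all $Q$ and $G$, then $L(\omega)\le rJ(\omega)$.*

**Proof of Theorem 2.** (i) The real-time constraints imply the dynamic constraints, which imply (2). This gives the first two inequalities. With $r=1+\beta(\rho_M-1)$, Lemmas 2–4 and Theorem 1 give
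$$\mathcal W^{\text{monitoring}}\le\mathbb EL(\omega)\le r\,\mathbb EJ(\omega)\le r\,\mathcal W^{\text{real-time}}.$$

(ii) For $M\le2$ we have $\rho_M=1$ (Appendix C). For the second claim, take $\mu_{i,i-1}=1$. Then $f_i=P_i$, and $\tilde C_j$ is the virtual cost in the statement. By hypothesis, the largest maximizer $q_j$ of $G-\tilde C_j$ is nondecreasing in $j$. Identity (7) in Appendix B gives $L_1(G)=W(q)\le J_1(G)$. So the chain above holds with $r=1$. ∎

**Lemma 5.** *Let $\mathbf y$ be a random vector in $[0,1]^M$ with finitely many values, and let $\mathbf S=\{i:\mathbf y_i>0\}$. Suppose that*
$$\mathbf y_l+\alpha\sum_{i>l}\mathbf y_i\le1\quad\forall l,\qquad\qquad g_i:=\min_{0\le j<i}\mathbb E\big[\mathbf y_i\mathbf 1\{j\notin\mathbf S\}\big]>0\quad\forall i.$$
*For every wind distribution satisfying Assumption 2 and every $\varepsilon>0$, there is a standard environment with $\mathcal W^{\text{dynamic}}>0$ and*
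$$\mathcal W^{\text{dynamic}}\ge\Big[\sum_i(\alpha\,\mathbb E\mathbf y_i+\beta g_i)-\varepsilon\Big]\mathcal W^{\text{real-time}}.$$

**Proof of Theorem 3.** For $\alpha=0$, take an optimal random set in (3). With a small probability, replace it by a uniformly random subset. Let $\mathbf y$ be the indicator vector of the resulting set. Then all $g_i$ are positive, and $\sum_ig_i$ is arbitrarily close to $\rho_M$.

For $M=3$, let $\mathbf y$ equal $(\beta,0,1)$ or $(0,\beta,1)$ with equal probability. The first hypothesis of Lemma 5 holds because $\alpha+\beta=1$ and $\alpha(1+\beta)\le1$. We have $g=(\frac\beta2,\frac\beta2,\frac12)$, and the sum in Lemma 5 equals $1+\beta/2$.

In both cases Lemma 5 applies. Since $\mathcal W^{\text{dynamic}}>0$, Theorem 2 gives $\mathcal W^{\text{real-time}}>0$. ∎

**Lemma 6.** *There is a selector with $\operatorname{cut}_\mu(S)\le M/4+M^{1/3}+1$ for all $S$.*

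**Proof of Theorem 4.** The values for $M\le5$ are computed in Appendix C. A uniformly random set in (3) gives $\rho_M\ge\frac12+\frac{M-1}4$. Lemma 6 gives the upper bound. Inequality (4) and the bound $c_\nu=\frac14+\Omega(\nu^{-2/3})$ of [16] give $\rho_M=M/4+\Omega(M^{1/3})$. ∎

**Proof of Corollary 1.** Let $v_{ik}\le\bar v$ be the value of good $k$ to type $i$. Treat the goods as equally likely wind states of one seller, with $\alpha=0$, $\bar q=1$, $\mathcal V(q)=\bar vq$ and $C_i(q,k)=(\bar v-v_{ik})q$. Then $\mathcal W^{\text{monitoring}}$ is the optimal revenue divided by the number of goods.

The proofs of Lemmas 2 and 3 need neither Assumption 2 nor the strictness in Assumption 1. By linearity we may take $Q=\{0,1\}$. Then $J_1(\mathcal V)=\max_iP_iv_{ik}$, which is the revenue from good $k$ alone. This proves the bound.

For tightness, use Step 1 of the proof of Lemma 5, with the vector $\mathbf y$ chosen above for $\alpha=0$. Let good $k$ be worth $\int_{A_k}v^0_i$ to type $i$. Separate selling earns at most $\kappa$. Offering the bundles $\{k:j\in S_k\}$ at prices $F_j$ earns at least $\kappa(1-\zeta^2)\sum_i(g_i-2\zeta)$, by (11). ∎

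## Appendix B – Proof of Lemmas

**Proof of Lemma 1.** Take a static mechanism with value at least $J(\omega)-\delta$. Lower each seller's rents by a common amount until the smallest is zero. By (2), all rents are then at most $2K$.

We mix this mechanism with a strict one. Let $x_i=i\bar q/M$ and $d_i=C_{i-1}-C_i$. In the strict mechanism, a seller who reports $i$ produces $x_i$, and his rents are
$$\mathcal R_1=1,\qquad\mathcal R_i=\mathcal R_{i-1}+\tfrac12\big(d_i(x_{i-1})+d_i(x_i)\big).$$
Define
$$\gamma:=\min\Big\{1,\ \tfrac12\min_{k\ge2}\big(d_k(x_k)-d_k(x_{k-1})\big)\Big\}.$$
By Assumption 1, $\gamma$ is continuous in the wind speed, nonnegative, and positive almost everywhere.

Type $i$ loses $\sum_{k=j+1}^i\big[\frac12(d_k(x_{k-1})+d_k(x_k))-d_k(x_j)\big]$ by reporting $j<i$. He loses $\sum_{k=i+1}^j\big[d_k(x_j)-\frac12(d_k(x_{k-1})+d_k(x_k))\big]$ by reporting $j>i$. Every summand is at least $\gamma$, and every rent is at least $1\ge\gamma$.

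Run the strict mechanism with probability $\delta$ and the first mechanism otherwise. Payments and values in both are bounded in terms of $K$, $M$ and $N$, which gives $c$. ∎

**Proof of Lemma 2.** Fix a seller. For $1\le j<i$, multiply the incentive constraint in (2) by $f_i\mu_{ij}$. Multiply the constraint $\mathcal R_i\ge0$ by $f_i\mu_{i0}$. Adding these and using (6) gives
$$\sum_jp_j\mathcal R_j\ge\sum_{1\le j<i}f_i\mu_{ij}\,\mathbb E\big[(C_j-C_i)(q^n,\omega^n)\mid\tau^n=j\big].$$
Substituting in (1) gives $\mathcal W\le\mathbb E[\mathcal V-\sum_n\tilde C^n_{\tau^n}]\le\mathbb EL(\omega)$. ∎

**Proof of Lemma 3.** Let $q_j$ maximize $G-\tilde C_j$, and let $q_0=0$. Substituting $C_j-C_i=s_i-s_j$ and using (6), we obtain, for any selector,
$$L_1(G)=\alpha\sum_ip_is_i(q_i)+\beta\sum_if_i\sum_{0\le j<i}\mu_{ij}\big(s_i(q_i)-s_i(q_j)\big).\tag{7}$$
For $1\le j\le i$, we have $s_i=(G-\tilde C_j)+(\tilde C_j-C_i)$, and the second term is nondecreasing. Therefore
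$$s_i(q)\le s_i(q_j)\qquad\text{whenever }q\le q_j\text{ and }j\le i.\tag{8}$$
This is trivial for $j=0$. In particular, $s_i$ is nondecreasing on $\{q_0,\dots,q_i\}$.

*Step 1: the running maximum.* Put $m_i:=\max(q_0,\dots,q_i)$ and $z_i:=\min(q_i,m_{i-1})$. Then
$$s_i(q_i)-s_i(q_j)=\big[s_i(m_i)-s_i(m_{i-1})\big]+\big[s_i(z_i)-s_i(q_j)\big].$$
By (8), the first bracket is nonnegative. The second is nonnegative on
$$E:=\{(i,j):0\le j<i,\ q_j<z_i\}$$
and nonpositive elsewhere. Since $f_i\le P_i$ and $s_i(q_i)\le s_i(m_i)$, identity (7) gives
$$L_1(G)\le W(m)+\beta\sum_{(i,j)\in E}\mu_{ij}P_i\big(s_i(z_i)-s_i(q_j)\big).\tag{9}$$
We have $W(m)\le J_1(G)$. It remains to bound the last sum by $(\rho_M-1)J_1(G)$.

*Step 2: a potential.* Define
$$D(i,q):=\max\Big\{\sum_{k=1}^iP_k\big(s_k(x_k)-s_k(x_{k-1})\big):\ 0=x_0\le\dots\le x_i\le q,\ x_k\in Q\Big\}.$$
Any sequence can be extended by repeating its last entry. Hence $D$ is nondecreasing in both arguments, and $0\le D\le\max_x\Pi(x)\le J_1(G)$.

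For $(i,j)\in E$, extend a maximizer for $D(i-1,q_j)$ by $x_i=z_i$. Since $x_{i-1}\le q_j$, inequality (8) yields
$$P_i\big(s_i(z_i)-s_i(q_j)\big)\le D(i,z_i)-D(i-1,q_j).$$
The sum in (9) is therefore at most $\int_0^{J_1(G)}\sum_{(i,j)\in E_t}\mu_{ij}\,dt$, where
$$E_t:=\{(i,j)\in E:\ D(i-1,q_j)\le t<D(i,z_i)\}.$$

*Step 3: each level lies in a cut.* Fix $t\ge0$ with $E_t\ne\emptyset$. Let $H:=\{i\in[M]:D(i,z_i)>t\}$ and $i_0:=\min H$. Since $D(i_0,z_{i_0})>0$, we have $z_{i_0}>0$. So some $l$ with $1\le l<i_0$ has $q_l=m_{i_0-1}\ge z_{i_0}$.

Let $(i,j)\in E_t$. Then $i\in H$. Also $j\notin H$, because either $j=0$ or $D(j,z_j)\le D(i-1,q_j)\le t$. Finally, $j\ne l$:

- If $i=i_0$, then $q_l\ge z_i$, so $(i,l)\notin E$.
- If $i>i_0$, then $D(i-1,q_l)\ge D(i_0,z_{i_0})>t$.

Thus every pair in $E_t$ is counted in $\operatorname{cut}_\mu(H\cup\{l\})$. The index $l$ is the smallest element of this set, so it contributes a further $1$ to the cut. Hence $\sum_{(i,j)\in E_t}\mu_{ij}\le\rho_M-1$. ∎

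**Proof of Lemma 4.** Fix a finite set $Q\ni0$. For functions $c^n:Q\to\mathbb R\cup\{+\infty\}$ that vanish at $0$, let
$$\Phi(c^1,\dots,c^N):=\max_{q\in Q^N}\Big[\mathcal V\Big(\sum_nq^n\Big)-\sum_nc^n(q^n)\Big].$$

*Step 1: duality.* With quantities restricted to $Q$, the static problem is a finite linear program in the lotteries and the rents $\mathcal R_i^n\ge0$. It is feasible, and its value $J_Q$ is at most $J(\omega)$.

Let $\lambda^n_{ij}\ge0$ be optimal multipliers for its incentive constraints. By strong duality, the supremum of the Lagrangian equals $J_Q$. As this is finite, every rent has a nonpositive coefficient in the Lagrangian. Therefore
$$J_Q=\mathbb E\,\Phi(\hat C^1_{\tau^1},\dots,\hat C^N_{\tau^N}),\qquad\hat C^n_j:=C^n_j+\frac1{p^n_j}\sum_i\lambda^n_{ij}(C^n_j-C^n_i).$$
The coefficients of the rents do not involve $\mathcal V$. So the same multipliers give, by weak duality in the one-seller problem,
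$$J_1(G)\le\sum_jp^n_j\max_q\,(G-\hat C^n_j)(q)\qquad\text{for every }G.\tag{10}$$

*Step 2: thinning.* Independently keep each seller with probability $1/r$. Let $\check C^n=\tilde C^n_{\tau^n}$ if seller $n$ is kept. Otherwise let $\check C^n$ equal $0$ at $q=0$ and $+\infty$ elsewhere.

Given $\tau$, take a maximizer for $\Phi(\tilde C^1_{\tau^1},\dots,\tilde C^N_{\tau^N})$ and set the quantities of the removed sellers to zero. Concavity gives $\mathcal V(\theta x)\ge\theta\mathcal V(x)$ for $\theta\in[0,1]$. Taking expectations,
$$\mathbb E\,\Phi(\check C^1,\dots,\check C^N)\ge\frac1r\,\mathbb E\,\Phi(\tilde C^1_{\tau^1},\dots,\tilde C^N_{\tau^N}).$$

*Step 3: replacing one seller at a time.* Fix the functions $c^{-n}$. Let $G_0+G(q)$ be the maximum over $q^{-n}$ of $\mathcal V(q+\sum_{m\ne n}q^m)-\sum_{m\ne n}c^m(q^m)$, normalized by $G(0)=0$. Then $\Phi=G_0+\max_q(G-c^n)(q)$. By the hypothesis and (10),
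$$\mathbb E\,\Phi(\check C^n,c^{-n})=G_0+\frac{L_1(G)}r\le G_0+J_1(G)\le\mathbb E\,\Phi(\hat C^n_{\tau^n},c^{-n}).$$
By independence, we may apply this for $n=1,\dots,N$ in turn. This gives $\mathbb E\,\Phi(\check C^1,\dots,\check C^N)\le J_Q$.

Together with Step 2, we obtain $\mathbb E\,\Phi(\tilde C^1_{\tau^1},\dots,\tilde C^N_{\tau^N})\le rJ(\omega)$. As $Q$ becomes dense, the left side tends to $L(\omega)$ by uniform continuity. ∎

**Proof of Lemma 5.** Replace each wind speed by its quantile, so that it is uniform on $[0,1]$. This preserves Assumption 2. All sellers will be identical. We choose a small $\zeta>0$ and then a much smaller $\eta>0$, with $1/\eta$ an integer.

*Step 1: step functions.* Let $\mathbf y$ take the value $(y_{ik})_i$, with support $S_k$, with probability $\pi_k>0$, for $k=1,\dots,\bar k$. Take $\zeta$ below every positive $y_{ik}$, and put $\chi_{ik}:=\max(y_{ik},\zeta)$.

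Let $P_i=\zeta^{2(i-1)}$, so that $p_i\ge(1-\zeta^2)P_i$. Divide $[0,1]$ into consecutive intervals $A_k$ with lengths proportional to $\pi_k\zeta^{2k}$. Define
$$v_i^0(w):=\zeta^{2(M-i)+2(\bar k-k)}\chi_{ik}\qquad(w\in A_k).$$
These values lie in $(0,1]$ and increase in both $i$ and $k$. For a constant $\kappa>0$, they satisfy
$$P_i\int_{A_k}v^0_i=\kappa\,\pi_k\chi_{ik}.$$

Let $a_{ij}:=\sum_{k:\,j\in S_k}\int_{A_k}v_i^0$, so that $a_{i0}=0$. Then $P_ia_{ii}=\kappa\,\mathbb E\mathbf y_i$, and $P_i(a_{ii}-a_{ij})\ge\kappa(g_i-\zeta)$ for $j<i$. Define the fees $F_0:=0$ and $F_i:=\kappa(g_i-2\zeta)/P_i$. For small $\zeta$,
$$0<F_1<\dots<F_M,\qquad a_{ii}-F_i>a_{ij}-F_j\quad(0\le j<i).\tag{11}$$

*Step 2: the environment.* Choose smooth functions $v_i$ with $v_i'>0$, $v_i(0)=0$, $v_i(1)=1$ and $\int|v_i-v_i^0|\le\eta$, such that $v_1<\dots<v_M$ on $(0,1)$. To obtain them, reset $v^0_i$ to $0$ near $w=0$ and to $1$ near $w=1$, and mollify with a common kernel. Then mix in the function $w+\frac i{2M}w(1-w)$ with a small weight.

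Take any $\bar q\ge1$ and set
$$\Theta(i,w)=1-v_i(w),\qquad h(q)=\eta\,q^{1/\eta},\qquad\mathcal V(q)=\frac{1-e^{-\eta q}}\eta .$$
This environment is standard. It satisfies $h(1)=\eta$, $h(q)\ge(q-1)^+$ and $q-\eta q^2/2\le\mathcal V(q)\le q$.

*Step 3: the dynamic mechanism.* Take bets as in (5) for the intervals $A_k$, with $B=1/\eta$. At $T=1$, each seller exits or picks a contract $j\in[M]$. At $T=2$, he picks an index $k$, delivers $\mathbf 1\{j\in S_k\}$, and is paid
$$\mathbf 1\{j\in S_k\}-F_j+b^n_k(\omega^{-n}).$$
The direct mechanism makes the optimal choices for the reported type, so it satisfies the dynamic constraints.

The value of contract $j$ to technology $i$ is within $3\eta$ of
$$\int_0^1\max_k\Big[\mathbf 1\{j\in S_k\}\,v^0_i(w)-\frac{\operatorname{dist}(w,A_k)}\eta\Big]dw-F_j .$$
By dominated convergence, this tends to $a_{ij}-F_j$ as $\eta\to0$. By (11), for small $\eta$ technology $i$ picks some $j\ge i$. He pays a fee of at least $F_i$ and earns at least $a_{ii}-F_i-o(1)$.

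The buyer's net utility is at least the expected fees minus $N\eta+\eta N^2/2$. Hence
$$\liminf_{\eta\to0}\mathcal W^{\text{dynamic}}\ge N\sum_ip_i(\alpha a_{ii}+\beta F_i)\ge N\kappa(1-\zeta^2)\sum_i\big(\alpha\,\mathbb E\mathbf y_i+\beta(g_i-2\zeta)\big).\tag{12}$$

*Step 4: real-time mechanisms.* Since $\mathcal V(q)\le q$, the objective is at most $\sum_n\mathbb E[q^n-t^n+\alpha\mathcal R^n_{\tau^n,\omega^n}]$. Fix $n$ and $w$, and write $v_i=v_i(w)$. Define
$$x_i:=\mathbb E[\min(q^n,1)\mid\tau^n=i,\ \omega^n=w],\qquad\psi_i:=v_ix_i-\mathcal R^n_{i,w},$$
with $x_0=\psi_0=0$. Because $h(q)\ge(q-1)^+$, type $(i,w)$ contributes at most $\psi_i+\alpha\mathcal R^n_{i,w}=\beta\psi_i+\alpha v_ix_i$.

Participation, and the constraint against reporting $(j,w)$, give
$$\psi_i\le\psi_j+v_i(x_i-x_j)\qquad(0\le j<i).$$
Let $\bar x_i:=\max_{j\le i}x_j$. Choosing $j$ with $x_j=\bar x_{i-1}$ and using induction, we get $\psi_i\le\sum_{l=1}^iv_l(\bar x_l-\bar x_{l-1})$. Therefore
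$$\sum_ip_i(\beta\psi_i+\alpha v_ix_i)\le\sum_l(\bar x_l-\bar x_{l-1})\Big(\beta P_lv_l+\alpha\sum_{i\ge l}p_iv_i\Big)\le\max_l\Big(P_lv_l+\alpha\sum_{i>l}P_iv_i\Big).$$
Integrate over $w$ and replace $v_i$ by $v_i^0$. The first hypothesis on $\mathbf y$ gives
$$\mathcal W^{\text{real-time}}\le N\big(\kappa(1+M\zeta)+M\eta\big).$$
Compare this with (12), letting $\eta\to0$ and then $\zeta\to0$. ∎

**Proof of Lemma 6.** Let $k(t):=\min(t,M+1-t)^{2/3}$ on $[0,M+1]$, and write $k_i=k(i)$. Starting from $i$, scan $j=i-1,i-2,\dots$ and stop at $j$ with probability $1/(1+k_j)$. Let $\mu_{ij}$ be the probability of stopping at $j$. Since $k_0=0$, this is a selector.

Fix $S$ and put $x_i=\mathbf 1\{i\in S\}$. Define
$$u_0=0,\qquad u_i=\frac{k_iu_{i-1}+x_i}{1+k_i}.$$
Then $u_{i-1}=\sum_{j<i}\mu_{ij}x_j$, so $\operatorname{cut}_\mu(S)=\sum_ix_i(1-u_{i-1})$. With $\varphi(u):=u(1-u)$, we have
$$2x_i(1-u_{i-1})=\frac{(1+k_i)^2}{k_i}\varphi(u_i)-k_i\varphi(u_{i-1})+(1+k_i)(u_i-u_{i-1}).$$
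Indeed, for $x_i\in\{0,1\}$ the first two terms on the right add up to $|x_i-u_{i-1}|$, and the third equals $x_i-u_{i-1}$.

Put $\Delta_i:=k_{i+1}-k_i$ and $A_i:=2+1/k_i-\Delta_i$. Since $|\Delta_i|\le1$, we have $A_i\ge1$. Summing the identity and using $k_{M+1}=0$ gives
$$2\operatorname{cut}_\mu(S)=u_M+\sum_{i=1}^M\big(A_i\varphi(u_i)-\Delta_iu_i\big).$$
Each summand is a concave quadratic in $u_i$. Its maximum is
$$\frac{(A_i-\Delta_i)^2}{4A_i}\le\frac12+\frac1{4k_i}-\frac34\Delta_i+\frac{\Delta_i^2}4 .$$
We have $u_M\le1$ and $\sum_{i=1}^M\Delta_i=-1$. Moreover,
$$\sum_{i=1}^M\frac1{k_i}\le\int_0^M\min(t,M-t)^{-2/3}dt=6\Big(\frac M2\Big)^{1/3},\qquad\sum_{i=1}^M\Delta_i^2\le\int_0^{M+1}k'(t)^2dt\le\frac83M^{1/3}.$$
Consequently,
$$\operatorname{cut}_\mu(S)\le\frac M4+\frac78+\frac18\Big(\frac6{2^{1/3}}+\frac83\Big)M^{1/3}\le\frac M4+M^{1/3}+1.\qquad∎$$

## Appendix C – Closed Form Solutions

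We compute $\rho_M$ for $M\le5$ by matching a selector with a random set in (3). Throughout, take $\mu_{10}=\mu_{21}=1$ and $\mu_{31}=\mu_{32}=\frac12$. Let $a:=|S\cap\{1,2\}|$. The indices $1$ and $2$ together contribute $\mathbf 1\{a\ge1\}$ to the cut.

### i. One or two technologies

Every cut is at most $1$, and $\mathbf S=\{1\}$ gives $1$ in (3).

### ii. Three technologies

The cut is at most $\mathbf 1\{a\ge1\}+1-\frac a2\le\frac32$. If $\mathbf S$ is uniform on $\{1,3\}$ and $\{2,3\}$, every term of (3) equals $\frac12$.

### iii. Four technologies

Take $(\mu_{41},\mu_{42},\mu_{43})=(\frac14,\frac14,\frac12)$, and let $x=\mathbf 1\{3\in S\}$. The cut is at most
$$\mathbf 1\{a\ge1\}+x\Big(1-\frac a2\Big)+1-\frac a4-\frac x2\le\frac74 .$$
If $\mathbf S$ is uniform on $\{1,4\}$, $\{2,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$, the terms of (3) are $\frac12,\frac12,\frac14,\frac12$.

### iv. Five technologies

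Take $\mu_{41}=\mu_{42}=\mu_{53}=\mu_{54}=\frac12$, and let $b=|S\cap\{3,4\}|$. The cut is at most
$$\mathbf 1\{a\ge1\}+b\Big(1-\frac a2\Big)+1-\frac b2\le2 .$$
If $\mathbf S$ is uniform on $\{1,3,5\}$, $\{2,3,5\}$, $\{1,4,5\}$, $\{2,4,5\}$ and $\{3,4,5\}$, every term of (3) equals $\frac25$.
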